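# Quadratic Quantum Speedups in Both Dimensions: Tight Bounds for Ridge Regression and Matrix Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Yin and Zhang solve linear and ridge regression on a dense $n\times d$ matrix with a quadratic quantum speedup in $n$ and no dependence on the condition number. We extend the speedup to both dimensions and determine its limit. For matrices of statistical dimension at most $s$, ridge regression to a small constant accuracy takes
$$\widetilde\Theta\big(\sqrt{nds}+s^{3/2}\sqrt n+sd\big)$$
quantum queries to matrix entries, whereas classical algorithms need $\widetilde\Omega(nd)$. Our algorithm runs in time $\widetilde O(\sqrt{nd}+d)\,\mathrm{poly}(s/\epsilon)$. For matrices of rank at most $s$, we solve linear regression in time $\widetilde O(\sqrt{n+d})\,\mathrm{poly}(s/\epsilon)$. We also show that computing the rank of such a matrix takes $\widetilde\Theta(\sqrt{nds}+s^{4/3}(nd)^{1/3}+s^{3/2}\sqrt{n+d})$ queries. The same number suffices for the row sampling step of ridge regression.

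## 1 Introduction

Regression is a standard test of what quantum computers can do with classical data. We study two forms of it. In both, the input is a matrix $A\in\mathbb R^{n\times d}$, a vector $b\in\mathbb R^n$ and an accuracy $\epsilon\in(0,1)$, and the output is classical.

**Definition 1.1 (Linear regression).** Find $x$ with $\|Ax-b\|^2\le(1+\epsilon)\min_{x'}\|Ax'-b\|^2$.

**Definition 1.2 (Ridge regression).** Given $\lambda>0$, let $f(x)=\|Ax-b\|^2+\lambda\|x\|^2$. Find $x$ with $f(x)\le(1+\epsilon)\min_{x'}f(x')$.

Classical sketching solves both problems with leading cost $O(nd)$ [CW13, ACW17]. For ridge regression, the sketch size is governed by the statistical dimension $\mathsf{sd}_\lambda(A)$, which is at most the rank. Sublinear classical algorithms are known when $A$ is positive semidefinite [MW17, BCW20].

Quantum linear algebra [Wan17, CGJ19, CMP23] and its classical counterparts [GST22] can be much faster, but their cost grows with a condition number. Chen and de Wolf [CdW23] study a different problem, with bounded data and additive error.

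Song, Yin and Zhang [SYZ23] removed the condition number, using the leverage score algorithm of Apers and Gribling [AG23]. They read $\widetilde O(d\sqrt{nd}/\epsilon)$ entries for linear regression. For ridge regression with $\mathsf{sd}_\lambda(A)\le s$, their bound is $\widetilde O(d\sqrt{ns}/\epsilon)$ entries. Liu and Ji [LJ25] extended the approach to other losses. All these algorithms search over rows and read a whole row at every step, so on dense input they gain nothing in $d$. This leads to the question:

> *Without any assumption on conditioning, can regression be sped up quadratically in the entire input size $nd$, and what is the best possible bound?*

We show that it can when the statistical dimension or the rank is small, apart from the cost of writing the answer. For ridge regression we find the optimal bound for every $n$, $d$ and $s$.

### 1.1 Our Results

Throughout, $s$ is an integer with $2\le s\le\min\{n,d\}$, and a query returns one entry of the input.

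**Theorem 1.3 (Ridge regression, informal version of Theorems 3.4 and 5.7).** Suppose $\mathsf{sd}_\lambda(A)\le s$.

- A quantum algorithm solves ridge regression with $\widetilde O(\sqrt{nds/\epsilon}+s^{3/2}\sqrt{n/\epsilon}+sd/\epsilon)$ queries. Its time is at most $\widetilde O(s/\epsilon)$ times this bound.
- For $\epsilon\le10^{-4}$, every quantum algorithm needs $\widetilde\Omega(\sqrt{nds}+s^{3/2}\sqrt n+sd)$ queries, and every classical algorithm needs $\widetilde\Omega(nd)$.

Each term of the query upper bound is at most the bound of [SYZ23]. For square matrices and constant $\epsilon$, the query cost falls from $n^{3/2}\sqrt s$ to the optimal $ns$.

Linear regression on a low-rank matrix is cheaper still, because it has sparse solutions.

**Theorem 1.4 (Linear regression, informal version of Theorem 3.5).** If $\operatorname{rank}A\le s$, a quantum algorithm solves linear regression in time $\widetilde O(\sqrt{n+d})\,\mathrm{poly}(s/\epsilon)$. The dependence on $n$ and $d$ is optimal.

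The engine of [SYZ23] is a sample of $\widetilde O(s)$ reweighted rows that approximates $A^\top A+\lambda I$. We call it a ridge embedding. Its exact counterpart is a row basis, which gives the rank. Dörn and Thierauf [DT09] proved an $\Omega(n^2)$ quantum bound for testing whether a square matrix has full rank. Belovs [Bel11] gave a rank algorithm whose cost depends on the singular values. We determine the worst-case complexity for all shapes and ranks. Define
$$F(n,d,s):=\sqrt{nds}+s^{4/3}(nd)^{1/3}+s^{3/2}\sqrt{n+d}.$$

**Theorem 1.5 (Rank and ridge embedding, informal version of Theorems 4.4, 4.5 and 5.8).**

- Over $\mathbb Q$ and over every finite field, computing the rank of a matrix of rank at most $s$ takes $\widetilde\Theta(F(n,d,s))$ quantum queries.
- If $\mathsf{sd}_\lambda(A)\le s$, the indices and weights of a ridge embedding with $\widetilde O(s)$ rows can be found with $\widetilde O(F(n,d,s))$ queries. This is optimal when $n\ge d$ and $n/s$ exceeds a fixed power of $\log n$.

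For square matrices, $F$ has order $n\sqrt s$ up to $s=n^{2/5}$, and order $s^{4/3}n^{2/3}$ afterwards.

Our matching bounds concern queries. We do not claim optimal dependence on $\epsilon$, optimal dependence on $s$ in the running times, or optimal dependence on $s$ in Theorem 1.4.

**Techniques and their sources.** We follow the repeated halving scheme of [CLM+15, CMM17], which [AG23] made quantum. The new step is to replace each leverage score by a sum of $d$ nonnegative terms. Each term depends on one entry and on short labels of its row and column. Row sampling then becomes a search over entries.

For Theorem 1.5 we keep many labels in superposition, as in [Amb07, BŠ06], and reuse the state after each measurement. Such reuse was developed for collisions of random functions in [BCSS23, BLSS25]. We give a worst-case version that finds and replaces only the disturbed registers.

The lower bounds use a Fourier progress argument in the spirit of [BR14, Zha19]. Its main difficulty is that the mask hiding the answer must have low rank, so its entries are far from independent. The alternation between rows and columns in Theorem 1.4 follows an idea used for exact linear systems in [MS00].

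**Roadmap.** Section 2 collects notation and tools. Section 3 gives the regression algorithms. Section 4 gives the algorithms for ridge embedding and rank. Section 5 proves the matching lower bounds.

## 2 Preliminary

Section 2.1 covers row sampling. Sections 2.2 and 2.3 state the quantum tools for the algorithms and for the lower bounds.

**Notations.** We write $a_i$ for row $i$ of $A$, viewed as a column vector, and $A_{I,J}$ for a submatrix. The Euclidean norm is $\|\cdot\|$, the number of nonzero entries is $\|\cdot\|_0$, and $\|x\|_H^2=x^\top Hx$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log(nd/\epsilon)$. "With high probability" (w.h.p.) means with failure probability at most $(nd)^{-c}$, for a constant $c$ as large as we wish.

A query is the map $|i,j,z\rangle\mapsto|i,j,z\oplus A_{ij}\rangle$, or its analogue for $b$. Entries may have any finite length. As in [AG23], time bounds assume unit-cost arithmetic and quantum-readable classical memory. A long random string can be simulated in this model with polylogarithmic overhead [AW22]. Our algorithms succeed with probability $0.999$, and our lower bounds hold for success probability $2/3$.

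### 2.1 Statistical Dimension and Row Sampling

**Definition 2.1.** For $\lambda\ge0$, the ridge leverage scores of $A$ are $\tau_i=a_i^\top(A^\top A+\lambda I)^\dagger a_i$. Their sum is
$$\mathsf{sd}_\lambda(A)=\sum_\sigma\frac{\sigma^2}{\sigma^2+\lambda},$$
where $\sigma$ ranges over the nonzero singular values. A diagonal matrix $S$ is a *ridge embedding* of $A$ if
$$\tfrac12(A^\top A+\lambda I)\preceq A^\top S^2A+\lambda I\preceq2(A^\top A+\lambda I).$$

Deleting rows cannot increase the singular values, so it cannot increase $\mathsf{sd}_\lambda$.

**Definition 2.2.** For a nonnegative vector $u$ and $L>0$, put $\pi_i=1-e^{-Lu_i}$. We write $S\sim\mathsf{Samp}(u,L)$ if $S$ is diagonal with independent entries, where $S_{ii}=\pi_i^{-1/2}$ with probability $\pi_i$ and $S_{ii}=0$ otherwise.

Note that $\mathbb E S^2\preceq I$ and $\pi_i\le\min\{1,Lu_i\}$.

**Lemma 2.3.** Suppose that

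- $B$ has at most $nd$ rows and at most $nd$ columns, and $H=B^\top B+\lambda I$ with $\lambda\ge0$;
- each $u_i$ is at least the corresponding ridge leverage score $\tau_i$ of $B$;
- $L\ge L(\eta):=\ell^2/\eta^2$, where $\eta\in(0,1)$ and $\ell$ is a large constant times $\log(nd/\eta)$.

Then w.h.p. $S\sim\mathsf{Samp}(u,L)$ satisfies $(1-\eta)H\preceq B^\top S^2B+\lambda I\preceq(1+\eta)H$.

*Proof.* Rows with $\tau_i\ge\ell/L$ have $\pi_i\ge1-e^{-\ell}$. W.h.p. all of them are kept, with $S_{ii}^2\in[1,1+\eta/2]$. After normalization by $H$, any other row contributes a summand of norm at most
$$\frac{\tau_i}{1-e^{-L\tau_i}}\le\tau_i+\frac1L\le\frac{2\eta^2}{\ell}.$$
The means of these summands add up to at most $I$. By the matrix Bernstein inequality [Tro12], their sum is w.h.p. within $\eta/2$ of its mean. ∎

We fix $L_0:=L(0.1)=\widetilde O(1)$.

### 2.2 Quantum Tools for the Algorithms

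We need a form of Grover search that measures nothing beyond its answer.

**Lemma 2.4.** Let $\Pi_1,\dots,\Pi_N$ be commuting projectors, accessed through controlled calls to $\sum_t|t\rangle\langle t|\otimes(I-2\Pi_t)$. Their joint measurement can be implemented with error $\delta$, using $\sqrt{N(\|z\|_0+1)}\,\mathrm{polylog}(N/\delta)$ calls when the outcome is $z\in\{0,1\}^N$.

*Proof.* On the joint eigenspace labeled $z$, a call is an ordinary query to the string $z$. Let $f_K(z)=z$ if $\|z\|_0\le K$, and $f_K(z)=\bot$ otherwise. Grover search computes $f_K$ with error $\delta'$ using $O(\sqrt{NK}\log(1/\delta'))$ queries [BCWZ99]. Computing, copying and uncomputing implements $|\psi\rangle|0\rangle\mapsto|\psi\rangle|f_K(z)\rangle$ up to norm error $O(\sqrt{\delta'})$. Measure $f_K$ for $K=1,2,4,\dots$ until the outcome is not $\bot$. ∎

In particular, the lemma lists the $K$ solutions of a predicate on $[N]$ with $\widetilde O(\sqrt{N(K+1)})$ tests. A bounded-error test may be used after amplification and uncomputation.

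**Lemma 2.5 ([AG23, Theorem 3.1]).** Fix a constant $c>1$ and let $B\in\mathbb R^{N\times m}$. With $\widetilde O(\sqrt{Nm})$ queries to whole rows of $B$, and in time $\widetilde O(\sqrt N)\,\mathrm{poly}(m)$, one can find w.h.p. a matrix $M$ with $c^{-1}B^\top B\preceq M\preceq B^\top B$.

To reach the success probability we need, repeat the algorithm and keep an output that is spectrally close to most of the others.

### 2.3 Quantum Tools for the Lower Bounds

Let $Q(f)$ be the bounded-error quantum query complexity of $f$.

**Lemma 2.6.** Let $f,f_1,\dots,f_g$ be partial Boolean-valued functions over finite alphabets.

- **Part 1.** The parity of $f_1,\dots,f_g$, on separate inputs, needs $\Omega(\sum_tQ(f_t))$ queries.
- **Part 2.** Evaluating $f$ on $g$ separate inputs with at most $g/50$ wrong answers needs $\Omega(g\,Q(f))$ queries.

*Proof.* The general adversary bound equals $Q$ up to a constant factor [HLŠ07, LMR+11]. Let $\Gamma_t$ be an optimal normalized adversary matrix for $f_t$. It is bipartite, so its spectrum is symmetric. Then $\sum_tI\otimes\cdots\otimes\Gamma_t\otimes\cdots\otimes I$ is a normalized adversary matrix for the parity, of norm $\sum_t\|\Gamma_t\|$. This proves Part 1.

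By [LR13, Theorem 1.1], getting all $g$ answers right with probability $(3/4)^{g/2}$ needs $\Omega(g\,Q(f))$ queries. There are at most $2^{0.15g}$ sets of at most $g/50$ positions. Guessing the set of wrong answers therefore succeeds with probability at least $\frac23 2^{-0.15g}$, which exceeds $(3/4)^{g/2}$ for $g\ge50$. For $g<50$, Part 2 is immediate. ∎

## 3 Ridge Regression and Linear Regression

Section 3.1 constructs scores that split over the entries of a row. Section 3.2 uses them in repeated halving. Section 3.3 gives the two algorithms. For the ridge problems we divide $A$ and $b$ by $\sqrt\lambda$, so that $\lambda=1$.

### 3.1 Scores That Split over Entries

We first define a random process. Its implementation comes later.

**Definition 3.1 ($\mathsf{Round}(S',I,L)$).** Let $S'$ be diagonal with $m$ nonzero entries, and let $I\subseteq[n]$. Let $R\in\mathbb R^{m\times d}$ consist of the corresponding rows of $S'A$, and let $r_j$ be column $j$ of $R$.

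1. Take $M$ with $\frac12RR^\top\preceq M\preceq RR^\top$. Draw a column sample $D\sim\mathsf{Samp}\big((r_j^\top M^\dagger r_j)_{j\in[d]},L_0\big)$.
2. For $i\in I$ and $j\in[d]$, define
$$y_i=\arg\min_y\ \|y\|^2+\|D(a_i-R^\top y)\|^2,\qquad w_{ij}=\frac{2\|y_i\|^2}{d}+2\big(A_{ij}-\langle y_i,r_j\rangle\big)^2.$$
Mark each $(i,j)\in I\times[d]$ independently with probability $1-e^{-Lw_{ij}}$. Keep the rows that contain a mark.
3. Put $u_i=\sum_jw_{ij}$ and $\pi_i=1-e^{-Lu_i}$. Return a diagonal $S$, supported on the kept rows, with $S_{ii}^2$ within a factor $1.1$ of $1/\pi_i$.

Given $D$, the rows are kept independently with probabilities $\pi_i$. With exact weights, the output is therefore distributed as $\mathsf{Samp}(u,L)$.

Because $y_i$ sees only a few entries of $a_i$, an individual score $u_i$ can be far too large. The next lemma shows that it is never too small, and that it is accurate on average.

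**Lemma 3.2.** Suppose that

- $\frac12H\preceq R^\top R+I\preceq2H$ for a matrix $H$;
- $g_i=a_i^\top H^{-1}a_i$.

Then $u_i\ge g_i$ always. Moreover, there is a high-probability event $\mathcal E$ on which $\|D\|_0=\widetilde O(m)$, and $\mathbb E[1_{\mathcal E}u_i]\le12g_i$ for every $i\in I$.

*Proof.* Let $\varphi(y)=\|y\|^2+\|a_i-R^\top y\|^2$, with minimizer $y^*$. Let $\varphi_D$ be the function minimized by $y_i$. Then
$$\varphi(y^*)=a_i^\top(R^\top R+I)^{-1}a_i\in[g_i/2,\,2g_i],$$
so $u_i=2\varphi(y_i)\ge g_i$.

The numbers $r_j^\top M^\dagger r_j$ dominate the leverage scores of $R^\top$ and sum to at most $2m$. By Lemma 2.3 and a Chernoff bound, w.h.p. $RD^2R^\top\succeq\frac12RR^\top$ and $\|D\|_0=\widetilde O(m)$. Call this event $\mathcal E$. On $\mathcal E$,
$$\varphi(y_i)-\varphi(y^*)=\|y_i-y^*\|^2_{I+RR^\top}\le2\|y_i-y^*\|^2_{I+RD^2R^\top}=2\big(\varphi_D(y^*)-\varphi_D(y_i)\big)\le2\varphi_D(y^*).$$
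The two equalities expand a quadratic around its minimizer. Since $\mathbb ED^2\preceq I$, we have $\mathbb E\varphi_D(y^*)\le\varphi(y^*)$. Hence $\mathbb E[1_{\mathcal E}u_i]\le6\varphi(y^*)\le12g_i$. ∎

### 3.2 Repeated Halving

Let $[n]=I_0\supseteq I_1\supseteq\dots\supseteq I_h$, where each index survives each step independently with probability $1/2$. Choose $h=O(\log(nd))$ so that $I_h=\emptyset$ w.h.p. Let $A_t$ be $A$ with the rows outside $I_t$ set to zero.

**Lemma 3.3.** Suppose that

- $\mathsf{sd}_1(A)\le s$;
- $S_h=0$, and $S_t=\mathsf{Round}(S_{t+1},I_t,L_0)$ for $t=h-1,\dots,0$.

Then with probability at least $0.9998$, each $S_t$ is a ridge embedding of $A_t$, and all row and column samples have size $\widetilde O(s)$.

*Proof.* For $i\in I_t$ put $g_i=a_i^\top(A_{t+1}^\top A_{t+1}+I)^{-1}a_i$. Following [CLM+15], we first show that
$$\mathbb E\sum_{i\in I_t}\min\{1,g_i\}\le4s.\tag{1}$$
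Fix $I_t$. Let $g_i'\ge g_i$ be the same expression with row $i$ removed from $A_{t+1}$. It is independent of whether $i\in I_{t+1}$. If $i\in I_{t+1}$, its ridge leverage score in $A_{t+1}$ is $g_i'/(1+g_i')\ge\frac12\min\{1,g_i'\}$, by the Sherman–Morrison formula. These scores sum to at most $s$, and each index survives with probability $1/2$. This gives (1).

Suppose $S_{t+1}$ is a ridge embedding of $A_{t+1}$. Lemma 3.2 gives $u_i\ge g_i$, and $g_i$ is at least the score of row $i$ in $A_t$. By Lemma 2.3, $S_t$ is w.h.p. a ridge embedding of $A_t$, even with the extra factor $1.1$ in its weights. Induction gives the first claim.

Let $\mathcal G_t$ be the event that $S_{t+1}$ is an embedding and $\mathcal E$ holds in round $t$. Lemma 3.2 and (1) give
$$\mathbb E\big[1_{\mathcal G_t}\|S_t\|_0\big]\le\mathbb E\sum_{i\in I_t}\min\{1,12L_0g_i\}\le48L_0s.$$
Sum over $t$ and apply Markov's inequality to bound all the row samples. The events $\mathcal E$ then bound the column samples. ∎

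### 3.3 Main Result

**Theorem 3.4 (Ridge regression, formal upper bound of Theorem 1.3).** If $\mathsf{sd}_\lambda(A)\le s$, a quantum algorithm solves ridge regression with probability $0.999$, using

- $\widetilde O\big(\sqrt{ns/\epsilon}\,(\sqrt d+s)+sd/\epsilon\big)$ queries;
- $\widetilde O\big(s\sqrt{ns/\epsilon}\,(\sqrt d+s)+s^2d/\epsilon^2\big)$ time.

*Proof.* Compute $S_0$ as in Lemma 3.3. Then compute $S=\mathsf{Round}(S_0,[n],L)$ with exact weights and $L=L_0+4\cdot10^4/\epsilon$. Return the minimizer $\hat x$ of $\|S(Ax-b)\|^2+\|x\|^2$.

*Correctness.* Put $H=A^\top A+I$ and $\hat H=A^\top S^2A+I$. Lemma 3.2 gives $u_i\ge\tau_i$ and $\mathbb E[1_{\mathcal E}\sum_iu_i]\le12s$. Hence, except with probability $2\cdot10^{-4}$, we have $\hat H\succeq H/2$ and $K:=\|S\|_0=\widetilde O(s/\epsilon)$.

Let $x^*$ minimize $f$ and put $\rho=b-Ax^*$. Optimality gives $A^\top\rho=x^*$, so $\hat H(\hat x-x^*)=A^\top(S^2-I)\rho$. Therefore
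$$f(\hat x)-f(x^*)=\|\hat x-x^*\|_H^2\le4\|A^\top(S^2-I)\rho\|^2_{H^{-1}}.$$
Given $u$, the vector on the right is a sum of independent centered terms, one for each nonzero row. The right side thus has expectation
$$4\sum_{i:\,a_i\ne0}\frac{\tau_i\rho_i^2}{e^{Lu_i}-1}\le\frac{4\|\rho\|^2}{L}\le10^{-4}\epsilon f(x^*).$$
Markov's inequality gives the required accuracy.

*Cost.* In every round, read $R$ in full and perform step 1 classically. This takes $\widetilde O(sd)$ queries and $\widetilde O(s^2d)$ time. It also yields the linear map that computes $y_i$ from $\widetilde O(s)$ entries of $a_i$.

To test whether row $i$ contains a mark, compute $y_i$ and run Grover search over $j$. One test takes $\widetilde O(s+\sqrt d)$ queries and $\widetilde O(s^2+s\sqrt d)$ time. Listing the kept rows takes $\widetilde O(\sqrt{ns/\epsilon})$ tests.

Finally, read the kept rows and their entries of $b$, with $\widetilde O(sd/\epsilon)$ queries. This gives the exact weights in time $\widetilde O(s^2d/\epsilon)$. The last regression problem is solved in time $O(K^2d)$. ∎

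**Theorem 3.5 (Linear regression, formal version of Theorem 1.4).** If $\operatorname{rank}A\le s$, a quantum algorithm finds, with probability $0.999$, a solution to linear regression with at most $s$ nonzero entries. It uses

- $\widetilde O(s^{5/2}\sqrt n/\epsilon^{3/2}+s^2\sqrt d/\epsilon^3)$ queries;
- $\widetilde O(\sqrt{n+d})\,\mathrm{poly}(s/\epsilon)$ time.

Every quantum algorithm for linear regression on these matrices needs $\Omega(\sqrt{n+d})$ queries.

*Proof.* Let $\eta=\epsilon/10$. Maintain a set $J$ of linearly independent columns, initially empty, and repeat the following steps.

1. Apply Lemma 2.5 to $B=[A_{*,J},b]$. This gives overestimates $u_i$ of its leverage scores that sum to $O(s)$. Each can be computed with $O(s)$ queries.
2. Draw $\widetilde O(1/\eta)$ independent samples $S_l\sim\mathsf{Samp}(u,L(\eta))$. List the union $I$ of their supports, and read $B_{I,*}$. W.h.p. $|I|=\widetilde O(s/\epsilon^3)$.
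3. Search for a column $j$ with $A_{I,j}$ outside the column span of $A_{I,J}$. If there is one, add it to $J$. Otherwise stop and return the minimizer of $\|S_1(A_{*,J}z-b)\|$, as a vector supported on $J$.

There are at most $s+1$ iterations, and each costs $\widetilde O(s\sqrt{n|I|}+|I|\sqrt d)$ queries. Every test and every linear algebra step takes $\widetilde O(\mathrm{poly}(s/\epsilon))$ time.

Let $\rho$ be the optimal residual for the full matrix $A$. Since $\mathbb ES_l^2\preceq I$, each sample has $\|S_l\rho\|^2\le(1+\eta)\|\rho\|^2$ with probability at least $\eta/(1+\eta)$. So w.h.p. every iteration contains such a sample $S_l$. In the last iteration, $S_lA$ and $S_lA_{*,J}$ have the same column span. By Lemma 2.3,
$$(1-\eta)\min_z\|A_{*,J}z-b\|^2\le\min_z\|S_l(A_{*,J}z-b)\|^2=\min_x\|S_l(Ax-b)\|^2\le(1+\eta)\|\rho\|^2.$$
Solving with $S_1$ loses another factor $\frac{1+\eta}{1-\eta}$, and $(\frac{1+\eta}{1-\eta})^2\le1+\epsilon$.

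For the lower bound, take $b=e_1$ and $A=\pm e_1e_j^\top$. A correct output must have $x_j=\pm1$, respectively. If an algorithm makes fewer than a small constant times $\sqrt d$ queries, the hybrid argument [BBBV97] gives a $j$ for which both output distributions are within $0.1$ of the one for $A=0$. The algorithm cannot then be correct on both inputs. The inputs $A=\pm e_ie_1^\top$, $b=e_i$, compared with the zero input, give $\Omega(\sqrt n)$ in the same way. ∎

## 4 Ridge Embedding and Rank

An embedding or a rank has a short description, so we now avoid the $sd$ queries spent on reading sampled rows. Column labels are then no longer free. Section 4.1 shows how to share their cost among many searches. Section 4.2 passes from entries to rows, and Section 4.3 gives the algorithms.

### 4.1 Listing Marked Entries

**Definition 4.1.** A set $G\subseteq[n]\times[d]$ is *$K$-local* if there are labels $\mathsf r(i)$ and $\mathsf c(j)$, each computable with $K$ queries, such that membership of $(i,j)$ in $G$ is a known function of $(i,j,\mathsf r(i),\mathsf c(j),A_{ij})$.

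**Lemma 4.2.** If $G$ is $K$-local and $|G|\le K$, then w.h.p. $G$ can be listed with $\widetilde O(F(n,d,K))$ queries.

*Proof.* By symmetry, assume $d\le n$. Put
$$p=\Big\lceil\max\big\{(ndK)^{1/3},\sqrt{nd/K}\big\}\Big\rceil,\qquad\mu=\frac{p^2K}{nd}\ge1.$$
Then $Kp=O(F(n,d,K))$.

If $p>d$, compute all column labels with at most $Kp$ queries. Nested search lists the rows that meet $G$ with $\widetilde O(\sqrt{nK}(K+\sqrt d))$ queries. Computing their labels and searching inside them costs $\widetilde O(K\min\{K,n\}+K\sqrt d)$. All these costs are $\widetilde O(F(n,d,K))$.

Now suppose $p\le d$. With $O(Kp)$ queries, prepare $|\Psi\rangle=|\mathrm{row}\rangle^{\otimes p}|\mathrm{col}\rangle^{\otimes p}$, where
$$|\mathrm{row}\rangle=\frac1{\sqrt n}\sum_i|i,\mathsf r(i)\rangle,\qquad|\mathrm{col}\rangle=\frac1{\sqrt d}\sum_j|j,\mathsf c(j)\rangle.$$
Write $\omega=(i_1,\dots,i_p,j_1,\dots,j_p)$ for the indices in the registers. We repeat two steps, both implemented by Lemma 2.4.

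- **Extract.** Measure which pairs $(\alpha,\beta)\in[p]^2$ have $(i_\alpha,j_\beta)\in G$. A reflection costs $O(1)$ queries, since the labels are present. Then measure the registers occurring in these pairs, and record the elements of $G$ found.
- **Repair.** For each of the $2p$ registers, measure the projector onto the orthogonal complement of its initial state. A reflection costs $O(K)$ queries. Replace each register that lands in the complement by a fresh copy.

After the repair, the state is again $|\Psi\rangle$. We may analyze the ideal measurements, because the implementation errors can be made inverse polynomial.

Extraction finds at most $\mu$ pairs in expectation. It amounts to measuring the function
$$\Phi(\omega)=\{(\alpha,\beta,i_\alpha,j_\beta):(i_\alpha,j_\beta)\in G\}.$$
Let $P_\phi$ project onto $\Phi=\phi$. The probability that row register $\alpha$ is found in its initial state is
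$$\sum_\phi\big\|\langle\mathrm{row}|_\alpha P_\phi|\Psi\rangle\big\|^2=\mathbb E_{\omega\setminus i_\alpha}\sum_\phi\Pr_{i_\alpha}[\Phi(\omega)=\phi]^2=\Pr[\Phi(\omega)=\Phi(\omega')],$$
where $\omega$ is uniform and $\omega'$ is obtained by resampling $i_\alpha$. The two values of $\Phi$ agree unless the old or the new index forms an element of $G$ with some $j_\beta$. That has probability at most $2pK/(nd)$. The same holds for column registers. So at most $4\mu$ registers are replaced in expectation.

By Jensen's inequality, one repetition costs $\widetilde O(p\sqrt\mu+K\sqrt{p\mu})$ queries in expectation. It finds any fixed element of $G$ with probability $\Omega(p^2/(nd))$. Thus $\widetilde O(nd/p^2)$ repetitions find all of $G$ w.h.p., at expected cost
$$\widetilde O\big(\sqrt{ndK}+K\sqrt{ndK/p}\big)=\widetilde O\big(\sqrt{ndK}+K^{4/3}(nd)^{1/3}\big).$$
For a worst-case bound, stop a run at ten times this cost, and take the union of $O(\log(nd))$ independent runs. ∎

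### 4.2 From Entries to Rows

**Lemma 4.3.** If $G$ is $K$-local and meets at most $K$ rows, then w.h.p. these rows can be listed with $\widetilde O(F(n,d,K))$ queries.

*Proof.* For $t=\lceil\log_2d\rceil,\dots,0$, maintain that each row not yet found contains at most $2^t$ elements of $G$. At stage $t$, retain each position in those rows independently with probability $\min\{1,c\,2^{-t}\log(nd)\}$, for a large constant $c$.

The retained part of $G$ is $K$-local. W.h.p. it has $\widetilde O(K)$ elements and meets every remaining row that has more than $2^{t-1}$ elements. Listing it by Lemma 4.2 restores the invariant. After stage $0$, every row that meets $G$ has been found. ∎

### 4.3 Main Result

**Theorem 4.4 (Ridge embedding, formal upper bound of Theorem 1.5).** If $\mathsf{sd}_\lambda(A)\le s$, a ridge embedding with $\widetilde O(s)$ nonzero entries can be found with probability $0.999$ using $\widetilde O(F(n,d,s))$ queries.

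*Proof.* We implement the rounds of Lemma 3.3. Reading one column $r_j$ costs $\widetilde O(s)$ queries.

For step 1, apply Lemma 2.5 to $R^\top$, then list and read the columns sampled by $D$. This takes $\widetilde O(\sqrt{ds})$ column reads, hence $\widetilde O(s^{3/2}\sqrt d)$ queries.

For step 2, fix the randomness of the marks in advance. The marked set is $\widetilde O(s)$-local, with labels $y_i$ and $r_j$, and it meets $\widetilde O(s)$ rows. Lemma 4.3 lists them.

For step 3, compute $y_i$ for all kept rows with $\widetilde O(s^2)$ queries. Apply Lemma 2.5 with $c=1.1$ to the $d\times\widetilde O(s)$ matrix whose columns are the residuals $a_i-R^\top y_i$ of these rows. One of its rows costs $\widetilde O(s)$ queries, so the total is $\widetilde O(s^{3/2}\sqrt d)$. The diagonal of the output gives each $u_i$ within a factor $1.1$. Since $u\mapsto1-e^{-Lu}$ is increasing, concave and zero at zero, it also gives $\pi_i$ within that factor. ∎

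**Theorem 4.5 (Rank, formal upper bound of Theorem 1.5).** Let $A$ have rank at most $s$ over $\mathbb Q$ or a finite field. With probability $0.999$ and $\widetilde O(F(n,d,s))$ queries, one can find an invertible submatrix $A_{I,J}$ of order $\operatorname{rank}A$.

*Proof.* We use a known sampling fact [GW01]. If we keep a random half of a family of vectors of rank at most $s$, then in expectation at most $s$ vectors lie outside the span of those kept. Indeed, given that a vector is outside the span of the *other* kept vectors, it is equally likely to be kept or dropped, and at most $s$ kept vectors have this property.

Take the sets $I_t$ of Section 3.2, and start at level $h$ with $I=J=\emptyset$. Suppose $A_{I,J}$ is invertible and the rows in $I$ are a basis for the rows in $I_{t+1}$. The set
$$G=\{(i,j)\in I_t\times[d]:A_{ij}\ne A_{i,J}A_{I,J}^{-1}A_{I,j}\}$$
is $s$-local. It meets exactly the rows of $I_t$ outside the current span. List them by Lemma 4.3, and let $I'$ be their union with $I$.

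Next find a column basis $J$ of $A_{I',*}$ by the same halving procedure on columns. Here we test a column by reading its $|I'|$ entries, and list the columns outside the current span by Lemma 2.4. Finally choose $I\subseteq I'$ with $A_{I,J}$ invertible. This establishes the invariant at level $t$.

There are $O(\log^2(nd))$ lists in total. By the sampling fact and Markov's inequality, all have size $\widetilde O(s)$ with probability $0.9999$. The row steps then cost $\widetilde O(F(n,d,s))$ queries, and the column steps cost $\widetilde O(s\sqrt{ds})$. ∎

## 5 Lower Bounds

Section 5.1 hides a matrix $E$ under a low-rank mask. Section 5.2 bounds the cost of detecting one hidden entry, and Section 5.3 combines many entries. Section 5.4 shows that a ridge solver reveals the hidden columns. Section 5.5 states the resulting bounds.

### 5.1 Masked Matrices

Put $N=n+d$. For a vector over $\mathbb T=\mathbb R/\mathbb Z$, let $\|\cdot\|_{\mathbb T}$ be the largest distance of a coordinate from an integer. We use a standard expander code construction [SS96].

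**Lemma 5.1.** Let $k\ge1$, $r=512k(\lceil\log_2N\rceil+2)$ and $\chi=(2k+1)^{\log_2(2k)}$. There is $V\in\{0,1\}^{N\times r}$ such that every $u\in\mathbb T^N$ with $\|u\|_0\le2k$ satisfies
$$\|u\|_{\mathbb T}\le\chi\,\|V^\top u\|_{\mathbb T}.$$

*Proof.* Split the columns into $\ell=\lceil\log_2N\rceil+2$ groups of size $512k$. Give each row a single $1$ at a random position in each group. Within a set of rows, call a column *private* to a row if only that row has a $1$ there.

Fix $t\le2k$ rows and reveal their $\ell t$ choices in order. Each repeats an earlier position with probability at most $2^{-8}$. If more than half of the rows have no private column, there are at least $\ell t/4$ repeats. This has probability at most $2^{\ell t}2^{-2\ell t}\le(4N)^{-t}$. By a union bound, there is a $V$ for which, in every set of at most $2k$ rows, at least half have a private column.

Apply this to the support of $u$. A coordinate with a private column has size at most $\|V^\top u\|_{\mathbb T}$. Setting all such coordinates to zero at least halves the support, and multiplies $\|V^\top u\|_{\mathbb T}$ by at most $2k+1$. Iterating gives the bound. ∎

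**Definition 5.2.** Let $U$ and $V$ consist of the first $n'=n-r-1$ and the first $d'=d-r$ rows of this matrix. Over the field in question, fix a basis among the rows of $U$ and a basis among the rows of $V$. Call the other indices of $[n']$ and $[d']$ *free*. For matrices $C$ of size $n'\times r$, $B$ of size $d'\times r$, and $E$ supported on free rows and free columns, define
$$W=CV^\top+UB^\top+E,\qquad P=\begin{pmatrix}0&V^\top\\U&W\end{pmatrix}.$$
The matrix $P$ has size $(n-1)\times d$. We also allow the *unmasked* case $k=r=0$, where $P=E$ and every index is free.

**Fact 5.3.** The projection of $\ker P$ onto the free coordinates is the kernel of $E$ on those coordinates. Also, $\operatorname{rank}P=\operatorname{rank}U+\operatorname{rank}V+\operatorname{rank}E$.

*Proof.* We have $P(w,v)=0$ exactly when $V^\top v=0$ and $U(w+B^\top v)+Ev=0$. Since $E$ vanishes on a row basis of $U$, the second equation splits into $U(w+B^\top v)=0$ and $Ev=0$. Every choice of the free coordinates of $v$ extends uniquely to a solution of $V^\top v=0$. This gives the first claim, and counting dimensions gives the second. ∎

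### 5.2 Detecting One Hidden Entry

**Lemma 5.4.** There is an integer $M=2^{O(\log^2N)}$ with the following property. Suppose that

- $k\ge1$, and $X$ and $Y$ are nonempty sets of free rows and free columns;
- $C$ and $B$ have unknown entries in $\{0,\dots,M-1\}$, and vanish outside the rows $X$ and $Y$, respectively;
- either $E=0$, or $E=e_ie_j^\top$ for some $(i,j)\in X\times Y$.

Then deciding whether $E=0$ from queries to $W$ has these lower bounds.

- **Part 1.** It needs $\Omega(k(|X||Y|)^{1/3})$ queries.
- **Part 2.** If $|Y|=1$, it needs $\Omega(k\sqrt{|X|})$ queries, even when $B=0$. The transposed statement also holds.

Both parts also hold over any prime field, with the unknown entries ranging over that field.

*Proof.* Consider a $T$-query algorithm with error at most $0.01$. Put $\mathrm e(t)=e^{2\pi\mathrm it}$, $\gamma=1/(kN)$, $\delta=\gamma/(4\pi\chi)$ and $p=\lceil T/k\rceil$.

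**Step 1: Fourier description.** Choose an integer $q$ larger than every possible entry of $W$. At the cost of a factor two, we may assume that a query is
$$|i_0,j_0,\theta\rangle\mapsto\mathrm e(\theta W_{i_0j_0})|i_0,j_0,\theta\rangle,\qquad\theta\in\tfrac1q\mathbb Z/\mathbb Z.$$
Hold each unknown entry of $C$ and $B$ in a hidden $\mathbb Z_q$ register, in uniform superposition over $\{0,\dots,M-1\}$. A Fourier basis state of these registers is a *frequency* $\zeta=((\xi_i)_{i\in X},(\eta_j)_{j\in Y})$, with $\xi_i,\eta_j\in\mathbb T^r$. A query has three effects:

- it adds $\theta V_{j_0,*}$ to $\xi_{i_0}$ if $i_0\in X$;
- it adds $\theta U_{i_0,*}$ to $\eta_{j_0}$ if $j_0\in Y$;
- it multiplies the amplitude by $\mathrm e(\theta E_{i_0j_0})$.

By the geometric sum formula, each hidden register initially has Fourier mass at most $1/(4M\delta^2)$ at distance more than $\delta$ from zero. Take $M=\lceil10^6rN/\delta^2\rceil$, delete this mass from all registers, and renormalize. The error of the algorithm is now at most $0.011$. Over a prime field, take $q=M$ equal to its order. The initial frequency is then exactly zero.

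**Step 2: Decoding a frequency.** Say that $u\in\mathbb T^{d'}$ *explains* $\xi_i$ if $\|\xi_i-V^\top u\|_{\mathbb T}\le\delta$. Define explanations of $\eta_j$ in the same way using $U$.

After $t$ queries, every frequency in the support of the state has a *history*. This is a matrix $Z\in\mathbb T^{n'\times d'}$ with at most $t$ nonzero entries, whose rows explain the $\xi_i$ and whose columns explain the $\eta_j$. Indeed, $Z=0$ works initially, and a query adds $\theta$ to $Z_{i_0j_0}$. Histories need not be unique.

Choose a sparsest explanation $u^i$ of $\xi_i$, depending only on $\xi_i$. Likewise choose $v^j$ for $\eta_j$. For $i\in X$ and $j\in Y$, put
$$x_i=\min\{1,\|u^i\|_0/k\},\qquad y_j=\min\{1,\|v^j\|_0/k\},$$
$$G_{ij}=\mathrm e(u^i_j),\qquad H_{ij}=(1-y_j)\,\mathrm e(v^j_i).$$
The existence of a history gives $\sum_ix_i\le p$ and $\sum_jy_j\le p$. By Lemma 5.1,
$$\text{if }u\text{ explains }\xi_i\text{ and }\|u\|_0\le k,\text{ then }|G_{ij}-\mathrm e(u_j)|\le\gamma\text{ for all }j\in Y.\tag{2}$$
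The analogous statement holds for $\mathrm e(v^j_i)$.

The matrices $G$ and $H$ are two guesses for the phase that a hidden entry would have produced. They can disagree on much of a row that has been queried often, so we limit their disagreement. Let $\operatorname{clip}$ be the radial projection of $\mathbb C^Y$ onto the ball of radius $5\sqrt p$. Define $\Gamma(\zeta)=\Gamma[x,G,H]$ row by row as
$$\Gamma_i=H_i+(1-x_i)\operatorname{clip}(G_i-H_i).$$
Each row is a convex combination of $G_i$ and $H_i$, so $|\Gamma_{ij}|\le1$. Set $\Gamma=0$ on frequencies that have no history with at most $T$ nonzero entries.

**Step 3: The effect of one query.** Let $\zeta$ have a history $Z$ with fewer than $T$ nonzero entries. Fix a query $(i_0,j_0,\theta)$, and use primes for quantities after it. For an $X\times Y$ matrix, let a hat denote multiplication of entry $(i_0,j_0)$ by $\mathrm e(\theta)$, if that entry exists. We claim that
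$$\|\Gamma(\zeta')-\widehat{\Gamma(\zeta)}\|_F\le11\sqrt p/k.\tag{3}$$
Clipping commutes with changing the phase of a coordinate, so $\widehat{\Gamma(\zeta)}=\Gamma[x,\hat G,\hat H]$. Among the $x_i$ and $y_j$, only $x_{i_0}$ and $y_{j_0}$ can change, each by at most $1/k$.

Call a row or column *heavy* if it has at least $k$ nonzero entries in $Z$, and *light* otherwise. There are at most $p$ heavy rows and at most $p$ heavy columns. If row $i$ and column $j$ are light, then (2) gives $|G_{ij}-H_{ij}|\le y_j+2\gamma$. Hence, for a light row $i$,
$$\|\hat G_i-\hat H_i\|\le\|y\|+2\gamma\sqrt{|Y|}+2\sqrt p\le5\sqrt p.$$
A light column has at most $k$ nonzero entries in $Z'$. Comparing both guesses with $\mathrm e(Z'_{ij})$ therefore also gives $\|\hat G_i-H'_i\|\le5\sqrt p$. Clipping acts on neither of these two vectors.

*First replace $\hat H$ by $H'$.* They can differ only in column $j_0$, and by at most $2/k$ per entry. To see this when $y_{j_0}<1$, apply (2) to the explanation $v^{j_0}+\theta e_{i_0}$. When $y_{j_0}=1$, the old entries are zero and the new ones have modulus at most $1/k$.

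A light row of $\Gamma$ equals $x_i\hat H_i+(1-x_i)\hat G_i$, so it changes by at most $2x_i/k$. A heavy row changes by at most $4/k$, because clipping is $1$-Lipschitz. The total change in Frobenius norm is at most $\sqrt{20p}/k$.

*Now replace $(x,\hat G)$ by $(x',G')$.* Only row $i_0$ can change. If $x_{i_0}<1$, then (2) applied to $u^{i_0}+\theta e_{j_0}$ gives $\|G'_{i_0}-\hat G_{i_0}\|\le\gamma\sqrt{|Y|}\le1/k$. The row of $\Gamma$ then changes by at most $(5\sqrt p+1)/k$. If $x_{i_0}=1$, its clipped term goes from zero to norm at most $5\sqrt p/k$. Adding the two replacements proves (3).

**Step 4: Progress.** Let $\psi_t$ and $\psi_t^{ij}$ be the joint states after $t$ queries for $E=0$ and $E=e_ie_j^\top$. Let $O$ and $O_{ij}$ be the corresponding query operators. View $\Gamma_{ij}$ as an operator on the hidden registers, diagonal in the Fourier basis, and put
$$\Phi_t=\frac1{|X||Y|}\sum_{i,j}\langle\psi_t^{ij}|\Gamma_{ij}|\psi_t\rangle.$$
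Initially all sparsest explanations are zero, so $\Phi_0=1$. Each $\Gamma_{ij}$ is a contraction that commutes with the algorithm's own operations and with its final measurement. Thus $|\Phi_T|\le2\sqrt{0.011}<1/2$.

The operator $O_{ij}^*\Gamma_{ij}O-\Gamma_{ij}$ is diagonal in the basis $|\zeta,i_0,j_0,\theta\rangle$. Its diagonal entry has the same modulus as entry $(i,j)$ of the matrix in (3). By the Cauchy–Schwarz inequality,
$$|\Phi_{t+1}-\Phi_t|\le\frac{11\sqrt p}{k\sqrt{|X||Y|}}.$$
Hence $(T/k)\sqrt{\lceil T/k\rceil}\ge\sqrt{|X||Y|}/22$, which proves Part 1.

For Part 2 there are no registers for $B$. Use $\Gamma_{ij}=(1-x_i)G_{ij}$ instead. By (2), the difference in (3) now has at most one nonzero entry, of modulus at most $2/k$. Step 4 then gives $T\ge k\sqrt{|X|}/4$. ∎

### 5.3 Many Hidden Entries

From now on, let $k\ge0$ be the largest integer for which $r\le s/8$. Either $k=\widetilde\Omega(s)$, or $k=0$ and $s=O(\log N)$. We reserve one free column on which $E$ is always zero. At least $n/2$ free rows and $d/2$ other free columns are available.

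**Lemma 5.5.** Let $n\ge d$. There is a finite family of matrices $P$, with common $U$ and $V$, such that

- $\operatorname{rank}P\le s-1$;
- $E$ is a $0/1$ matrix with at most one $1$ in each row;
- computing $\operatorname{rank}E$ needs $\widetilde\Omega(F(n,d,s))$ queries to $P$.

*Proof.* We give one family for each term of $F$ and take the hardest.

Suppose $k\ge1$. Choose disjoint sets $X_1,\dots,X_k$ of $\lfloor n/(2k)\rfloor$ free rows, and disjoint sets $Y_1,\dots,Y_k$ of $\lfloor d/(2k)\rfloor$ free columns. Let $W_t$ be an input to Lemma 5.4 for $(X_t,Y_t)$, and put $W=\sum_tW_t$. Each entry of $W$ depends on at most two of the inputs. Moreover, $\operatorname{rank}E$ is the number of inputs that contain a hidden entry, so it determines the parity of their answers.

Part 1 of Lemma 2.6 and Part 1 of Lemma 5.4 give the bound
$$\Omega\big(k\cdot k(nd/k^2)^{1/3}\big)=\widetilde\Omega\big(s^{4/3}(nd)^{1/3}\big).$$
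Taking each $Y_t$ to be a single column and using Part 2 of Lemma 5.4 gives $\Omega(k\cdot k\sqrt{n/k})=\widetilde\Omega(s^{3/2}\sqrt n)$.

For the remaining term use unmasked matrices. Split the rows evenly into $g=\max\{1,\lfloor\min\{s-1,\sqrt d/10\}\rfloor\}$ groups, each containing at most one $1$. Deciding whether a group contains a $1$ needs $\Omega(\sqrt{nd/g})$ queries [BBBV97]. Apply an independent random cyclic shift to the $d-1$ available columns of each group. With probability at least $0.99$, the ones land in distinct columns, and the rank equals their number. Lemma 2.6 gives $\Omega(\sqrt{ndg})$.

If $s\le\sqrt d/10$, this is $\Omega(\sqrt{nds})$. Otherwise $\sqrt{nds}=O(s^{3/2}\sqrt n)$, which is already covered. Finally, if $k=0$ then $F(n,d,s)=\widetilde O(\sqrt{nd})$, and the unmasked family alone suffices. ∎

### 5.4 From Hidden Entries to Ridge Regression

**Lemma 5.6.** Fix a finite family of real matrices $P$ of rank at most $s-1$, with common $U$ and $V$. Suppose that

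- $J$ is a known set of free columns containing the reserved column;
- $J_0$ is the set of columns in $J$ on which $E$ vanishes;
- the orthogonal projection of $\mathbf 1_J$ onto $\ker E$ is $\mathbf 1_{J_0}$.

Then one successful call to an $n\times d$ ridge solver, for statistical dimension $s$ and $\epsilon=10^{-4}$, yields a set $\hat J\subseteq J$ with $|\hat J\,\triangle\,J_0|\le|J_0|/100$. If each row of $E$ has at most one nonzero entry, then also $\hat J\subseteq J_0$.

*Proof.* Write the unknown vector as $(z,x)$, where $x$ holds the free coordinates. For a large integer $\Lambda$, consider the objective
$$\Lambda^2\|P(\Lambda z,x)\|^2+(\langle\mathbf 1_J,x\rangle-1)^2+\|z\|^2+\|x\|^2.$$
This is ridge regression with $\lambda=1$ on an $n\times d$ matrix of rank at most $s$. A query to that matrix costs $O(1)$ queries to $P$.

Put $\nu=1/(1+|J_0|)$. On $\ker E$, the function $(\langle\mathbf 1_J,x\rangle-1)^2+\|x\|^2$ has minimizer $x^*=\nu\mathbf 1_{J_0}$ and minimum $\nu$. Its value at any $x\in\ker E$ is at least $\nu+\|x-x^*\|^2$.

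By Fact 5.3, $x^*$ extends to a vector in $\ker P$, so the full optimum is at most $\nu+O(\Lambda^{-2})$. A successful output therefore has $\|P(\Lambda z,x)\|=O(1/\Lambda)$. By Fact 5.3 again, $x$ is within $O(1/\Lambda)$ of $\ker E$. The constants depend on $P$, but the family is finite. So a single large $\Lambda$ ensures
$$\|x-x^*\|^2\le2\epsilon\nu.$$

Return $\hat J=\{j\in J:x_j>\|x\|^2/2\}$. Since $\|x^*\|^2\in[\nu/2,\nu]$, the threshold lies in $[0.2\nu,0.6\nu]$. Each misclassified column thus contributes at least $0.04\nu^2$ to $\|x-x^*\|^2$. There are at most $50\epsilon/\nu\le|J_0|/100$ of them.

If each row of $E$ has at most one nonzero entry, then $x_j=O(1/\Lambda)$ on every nonzero column of $E$. For large $\Lambda$, no such column is returned. ∎

### 5.5 Main Result

**Theorem 5.7 (Ridge regression, formal lower bound of Theorem 1.3).** Let $\epsilon\le10^{-4}$. Solving ridge regression on all $n\times d$ integer matrices with $\mathsf{sd}_1(A)\le s$, for $\lambda=1$, needs

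- $\widetilde\Omega(\sqrt{nds}+s^{3/2}\sqrt n+sd)$ quantum queries;
- $\widetilde\Omega(nd)$ classical queries.

*Proof.* *The term $sd$.* Fix a free row $i$. Take $C=0$ and $E=e_iz^\top$, where $z$ is a $0/1$ vector on the $g\ge d/2$ available free columns. Column $j$ of $W$ is $UB_{j,*}^\top+z_je_i$. These columns are separate inputs to the same Boolean function, whose value is $z_j$. Its complexity is $\Omega(k+1)$, by the transposed Part 2 of Lemma 5.4 if $k\ge1$ and trivially if $k=0$.

Let $J$ contain all free columns. The projection of $\mathbf 1_J$ onto $\ker E$ is $\mathbf 1_J-z$. So Lemma 5.6 recovers $z$ with at most $(g+1)/100\le g/50$ errors. Part 2 of Lemma 2.6 gives $\widetilde\Omega(sd)$. If $n<d$, this dominates the other two terms.

*The other terms.* Let $n\ge d$ and take the family of Lemma 5.5. Here $\ker E$ is a coordinate subspace, so Lemma 5.6 applies to every $J$ containing the reserved column.

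Start with all free columns in $J$. Call the solver $O(\log(nd))$ times. Remove from $J$ every unreserved column that is returned by more than half of the calls. W.h.p. at least $60\%$ of the calls succeed. In that case no nonzero column of $E$ is removed. An unreserved zero column that remains was missed by successful calls making up at least $10\%$ of all calls, so at most $|J_0|/10$ such columns remain.

After $O(\log d)$ repetitions, $J$ consists of the nonzero columns and the reserved column. This gives $\operatorname{rank}E$. By Lemma 5.5, the solver needs $\widetilde\Omega(F(n,d,s))$ queries.

*The classical bound.* For any $n$ and $d$, apply the same reduction to unmasked matrices with at most one nonzero entry. It solves unstructured search among $(n-1)(d-1)$ positions with $\widetilde O(1)$ calls. ∎

**Theorem 5.8 (Rank and ridge embedding, formal lower bounds of Theorem 1.5).**

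- **Part 1.** Computing the rank of an $n\times d$ matrix of rank at most $s$ needs $\widetilde\Omega(F(n,d,s))$ quantum queries. This holds over every finite field, and over $\mathbb Q$ for integer entries of $O(\log^2(nd))$ bits.
- **Part 2.** For every $c$ there is a $c'$ such that, if $n\ge d$ and $n\ge c's\log^{c'}n$, then finding a ridge embedding with at most $s\log^cn$ rows, given $\mathsf{sd}_\lambda(A)\le s$, needs $\widetilde\Omega(F(n,d,s))$ queries.

*Proof.* For Part 1, transpose if necessary so that $n\ge d$, and append a zero row to $P$. Then apply Fact 5.3 and Lemma 5.5. For a finite field, work in its prime subfield.

For Part 2, use the same family over $\mathbb Q$, with $\lambda>0$ smaller than every nonzero squared singular value that occurs. The rows of a ridge embedding must then span the row space. Otherwise some unit vector $v$ in the row space has $SAv=0$, and the embedding inequality gives $\|Av\|^2\le\lambda$, a contradiction.

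The column step of Theorem 4.5 now computes the rank with $\widetilde O(s^{3/2}\sqrt d)$ further queries. Since $n\ge d$,
$$\frac{F(n,d,s)}{s^{3/2}\sqrt d}\ge\Big(\frac{n^2}{ds}\Big)^{1/6}\ge\Big(\frac ns\Big)^{1/6}.$$
For large enough $c'$, these further queries are fewer than half the lower bound of Part 1. The embedding algorithm must make the rest. ∎
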